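\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newdefinition{df}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The sample size needed to reject $k$-monotonicity for rare counts.
Application to the degree of monotonicity and to the number of classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Giguelay and Huet asked whether the loss of power of $k$-monotonicity tests for
large $k$ is intrinsic. Their benchmark is the $h$-monotone Poisson
distribution with the largest mean. Their computations suggest that rejecting
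$(h+1)$-monotonicity takes about $h^3$ observations within the Poisson family,
and about $h^4$ without that assumption. We determine the optimal
non-parametric sample size up to a constant factor, for every large $h$. It is
$\exp\{(\frac12+o(1))(\log h)^2/\log\log h\}$, so that no power of $h$
suffices. We also construct a test whose level holds for every sample size and
every support. For distributions that decrease by a factor $O(1/k)$ at each
step, violate one constraint slightly and satisfy the others with a margin, we
find the detection boundary up to constants. The test attains it up to a
logarithmic factor. Next we thin a count variable that has an exponential
moment and is not completely monotone. Its degree of monotonicity has a
consistent upper confidence bound at polynomial sample sizes if and only if the
variable is bounded. The results are applied to lower confidence bounds for the
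number of classes in a population.
\end{abstract}

\maketitle

\section{Introduction}

Shape constraints make it possible to model count data without choosing a
parametric family. The constraint of $k$-monotonicity, which is monotonicity
for $k=1$ and convexity for $k=2$, was studied by Lef\`evre and
Loisel~\cite{LL} and Giguelay~\cite{Gig}. One of its main uses is the
estimation of the number of classes in a population, see Durot et
al.~\cite{Durot} for $k=2$ and Chee and Wang~\cite{CW} for general $k$. The
estimated number depends strongly on $k$, so it matters which values of $k$ the
data can exclude.

Balabdaoui et al.~\cite{BDK} proposed a test of convexity. Giguelay and
Huet~\cite{GH} introduced tests for every $k$, based on the $k$-th differences
of the empirical frequencies, and derived estimators of the degree of
monotonicity and of the number of classes. Balabdaoui and Di
Noia~\cite{BDN}, with a slightly weaker definition of the constraint, made the
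calibration less conservative. They also gave a finite-sample bound on the
power, which requires a sample size growing exponentially with $k$. In these
works the support is finite, and the level is asymptotic for a fixed $k$ and a
fixed distribution.

Giguelay and Huet observed that their tests need very large samples as $k$
grows, and asked whether the fault lies with the tests or with the problem. To
investigate this, they tested $(h+1)$-monotonicity when the data follow the
$h$-monotone Poisson distribution with the largest mean. A fit over $h\leq29$
gave sample sizes of order $h^3$ for a parametric test and $h^4$ for their
non-parametric procedure {\bf P1}. They suggested that the extra factor might
be the cost of not knowing the distribution. To our knowledge, the optimal
sample size for this benchmark has remained unknown.

We determine it in Section~\ref{test.st}, up to a constant factor and for every
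large $h$. With $\kappa=1.4457\ldots$, the growth rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
Parametric test & of order $h^3$\\
Best non-parametric test & $\exp\{(\frac12+o(1))(\log h)^2/\log\log h\}$\\
{\bf P1}, in the Gaussian approximation of~\cite{GH} & $\exp\{(3+o(1))(\kappa h)^{1/3}\}$
\end{tabular}
\end{center}
The difficulty is therefore intrinsic, and exceeds every power of $h$. The
reason is that the violated constraint can be repaired by changing the
probabilities of values that are too rare to be observed. In the same section
we propose a test based on truncated differences. It is nearly optimal against
each distribution of a large class of rare counts, defined by
Conditions~\eqref{A1} and~\eqref{A2} below.

Section~\ref{degree.st} shows that the phenomenon is not specific to the
Poisson family. We thin an arbitrary count variable with finite moments, and
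express the accuracy with which its degree of monotonicity can be bounded
through a truncated moment problem. Section~\ref{classes.st} deals with the
number of classes. Section~\ref{concl.st} concludes, and the proofs are
collected in Section~\ref{proofs.st}.

Several of our tools are classical. The sign of a truncated difference is given
by a Bonferroni inequality~\cite{GS}, and we use a refinement of the type due
to Dawson and Sankoff~\cite{DS}. Moment problems on the integers were studied
in~\cite{Prekopa,IKLS}. Moment matching is a standard source of lower bounds,
see for example Wu and Yang~\cite{WY}. Optimality is understood distribution by
distribution, in the spirit of Valiant and Valiant~\cite{VV}, and our one-sided
confidence bounds follow Donoho~\cite{Donoho} and Mao and Lindsay~\cite{ML}.

\section{Testing $k$-monotonicity when $k$ is large}
\label{test.st}

Let $X_1,\ldots,X_d$, $d\geq2$, be independent with distribution $p$ on $\N$,
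and let $f_j$ be the proportion of observations equal to $j$. We set
\[
\nabla^kp_j=\sum_{i=0}^k(-1)^i\binom ki p_{j+i}.
\]
The hypothesis $H^k$ states that $p$ is $k$-monotone, that is,
$\nabla^kp_j\geq0$ for all $j\in\N$. These hypotheses are nested. The degree of
monotonicity $k(p)$ is the supremum of the integers $k\geq0$ for which $H^k$
holds, and $p$ is completely monotone if $k(p)=\infty$.

We fix $\alpha,\beta\in(0,1/2)$. The notation $a\asymp b$ means that $a/b$ lies
between two positive constants. Constants may depend on $\alpha$ and $\beta$.

\begin{df}
A test of $H^k$ has level $\alpha$ if it rejects with probability at most
$\alpha$ under every $k$-monotone distribution. We denote by $d^*(k,p)$ the
smallest $d$ for which some test of level $\alpha$ has power at least $1-\beta$
under $p$.
\end{df}

Restricting the null hypothesis to finite supports, as in~\cite{GH}, does not
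change $d^*(k,p)$. Indeed, finitely supported $k$-monotone distributions are
dense in total variation, by the representation~\eqref{mixture.eq} below.

\subsection{The testing procedure and its properties}

We stop the $k$-th difference after the term of order $m$, and define
\begin{gather*}
\nabla^{k,m}p_\ell=\sum_{i=0}^m(-1)^i\binom ki p_{\ell+i},\\
V_{\ell,m}(p)=\sum_{i=0}^m\binom ki^2p_{\ell+i},\qquad
M_m=\max_{0\leq i\leq m}\binom ki .
\end{gather*}
The order $m$ is called admissible if it is even and $2\leq m\leq k+1$. For
such $m$, the truncated differences are non-negative under $H^k$.

\begin{description}
\item[P3] Let $x_{\ell,m}=\log\{(\ell+m)^3/\alpha\}$. The hypothesis $H^k$ is
rejected if, for some $\ell\geq0$ and some admissible $m$, the inequality
\begin{equation}
\nabla^{k,m}f_\ell<-2\sqrt{\frac{xV_{\ell,m}(f)}d}-\frac{10xM_m}d
\label{P3.eq}
\end{equation}
holds with $x=x_{\ell,m}$.
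\end{description}

The procedure needs neither simulation nor a tuning parameter. Its accuracy is
described by the sum of a truncation error and two sampling errors,
\[
r_{\ell,m}(p,d)=\binom k{m+1}p_{\ell+m+1}+\sqrt{\frac{V_{\ell,m}(p)}d}+\frac{M_m}d .
\]
We write $r_\ell(p,d)$ for the minimum of $r_{\ell,m}(p,d)$ over admissible $m$.

\begin{theo}
\label{upper.th}
{\bf Level and power.}
For all $k\geq1$ and $d\geq2$, procedure {\bf P3} has level $\alpha$. Suppose
that $\nabla^kp_j\geq0$ for all $j>\ell$ and that, for some admissible $m$ and
for $x=x_{\ell,m}$,
\begin{equation}
-\nabla^kp_\ell\geq\binom k{m+1}p_{\ell+m+1}
+5\sqrt{\frac{xV_{\ell,m}(p)}{\beta d}}+\frac{10xM_m}d .
\label{power.eq}
\end{equation}
Then its power under $p$ is at least $1-\beta$. Both statements also hold, with
$x=\log(2/\alpha)$, for the test that checks~\eqref{P3.eq} for the single pair
$(\ell,m)$.
\end{theo}

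For such $p$, we thus have $d^*(k,p)\leq d$ as soon as
$-\nabla^kp_\ell\geq Cr_\ell(p,d)$, for a constant $C$. Procedure {\bf P3} does
not know the best pair $(\ell,m)$, and pays for this by a factor
$O(\log(\ell+m))$ in the sample size.

The converse holds under two conditions, in which $A\geq1$ is a constant:
\begin{align}
p_{j+1}&\leq\frac Ak\,p_j&&\text{for all }j\geq0,\tag{A1}\label{A1}\\
\nabla^kp_j&\geq\frac1A\,p_j&&\text{for all }j\neq\ell.\tag{A2}\label{A2}
\end{align}
The first says that the counts are rare. The second says that all constraints
but one are satisfied with a margin.

\begin{theo}
\label{lower.th}
{\bf Optimality.}
For all $A\geq1$ and $\eta>0$ there exists $c=c(A,\eta)>0$ such that the
following holds for all $k,\ell,d$. If $p$ satisfies~\eqref{A1}, \eqref{A2} and
\[
0<-\nabla^kp_\ell\leq c\min\{p_\ell,\,r_\ell(p,d)\},
\]
then every test of $H^k$ of level $\alpha$ has power at most $\alpha+\eta$
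under $p$.
\end{theo}

Under these conditions, $r_\ell(p,d)$ is therefore the detection boundary for
small violations, up to constants that do not depend on $k$, $\ell$ or $d$. The
conditions are automatic in an infinite-dimensional family that contains the
Poisson and binomial distributions.

\begin{prop}
\label{bernoulli.pr}
Let $p$ be the distribution of a finite sum of independent Bernoulli and
Poisson variables. If $p$ is $h$-monotone, with $h\geq2$, then
$p_1/p_0\leq3/(2h+1)$, and $p$ satisfies~\eqref{A1} and~\eqref{A2} with
$k=h+1$, $\ell=0$ and $A=10$.
\end{prop}

In this family $-\nabla^{h+1}p_0\leq p_1$, so the requirement
$-\nabla^kp_0\leq cp_0$ also holds when $h$ is large.

\subsection{Poisson distributions}

As in~\cite{GH}, let $\lambda^h$ be the largest $\lambda$ for which the Poisson
distribution $\cP(\lambda)$ is $h$-monotone. We shall see that $\lambda^h$ is
the smallest zero of the Laguerre polynomial $L_h$, and that
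$h\lambda^h=\kappa+O(1/h)$. Here $\kappa=1.4457\ldots$ is the first zero of
\[
J_0(2\sqrt s)=\sum_{i\geq0}\frac{(-s)^i}{(i!)^2}.
\]
We set $d_h=d^*(h+1,\cP(\lambda^h))$ and $a_m=(m!)^2/\kappa^m$, and we write
$z_-=\max(-z,0)$.

\begin{theo}
\label{poisson.th}
{\bf Optimal sample size.}
As $h\to\infty$,
\begin{equation}
\log d_h\sim\frac{(\log h)^2}{2\log\log h}.
\label{logd.eq}
\end{equation}
More precisely, there exists a constant $C_0$ such that the following holds for
all large $h$ and all even $m\geq2$.
\begin{enumerate}
\item[(a)] If $C_0a_{m-1}\leq h\leq a_{m+1}/C_0$, then
\[
d_h\asymp\frac{h^{m+1}}{m!}\Big(1+\frac h{a_m}\Big).
\]
\item[(b)] If $a_{m+1}/C_0\leq h\leq C_0a_{m+1}$, then, with
$p=\cP(\lambda^h)$ and $z=h\nabla^{h+1,m}p_0$,
\[
d_h\asymp\frac{h^{m+1}}{m!}
\left(\frac{z_-^2}{m^2}+\frac{m^2}{h^2\max\{z,(m^2/h)^{2/3}\}}\right)^{-1}.
\]
\end{enumerate}
\end{theo}

These ranges cover all large $h$. The sample size grows like a power of $h$ on
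each long range (a). It is then multiplied by about $h^2/m^4$ on the short
range (b), where the truncated difference of order $m$ stops being negative.

\subsection{Comparison with the parametric test and with procedure {\bf P1}}

Let $\nu_u$ be the $u$-quantile of the standard Gaussian distribution. The
sample size given in~\cite{GH} for the parametric test is
\[
d^h_{\rm P}=\Big(\sqrt{\lambda^h}\,\nu_{1-\beta}+\sqrt{\lambda^{h+1}}\,\nu_{1-\alpha}\Big)^2
\Big/\big(\lambda^h-\lambda^{h+1}\big)^2 .
\]
Procedure {\bf P1} takes the minimum of $\sqrt d\,\nabla^kf_j$ over
$j<\max_iX_i$. It compares this with the $\alpha$-quantile of the minimum of a
centered Gaussian vector having the estimated covariance. Its efficiency is
measured in~\cite{GH} by the following Gaussian approximation, which we state
without truncating the support. Let $k=h+1$ and $p=\cP(\lambda^h)$. Let $(G_j)$
and $(G'_j)$ be centered Gaussian sequences with the covariance of
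$(\sqrt d\,\nabla^kf_j)$ under $\cP(\lambda^h)$ and $\cP(\lambda^{h+1})$
respectively, and let $q_\alpha$ be the $\alpha$-quantile of $\inf_jG'_j$. Then
$d^h_{\rm P1}$ is the smallest $d$ such that
\[
\P\Big(\inf_j\{\sqrt d\,\nabla^kp_j+G_j\}\leq q_\alpha\Big)\geq1-\beta .
\]

\begin{prop}
\label{P1.pr}
(a) As $h\to\infty$,
\[
d^h_{\rm P}\sim(\nu_{1-\alpha}+\nu_{1-\beta})^2\,\frac{h^3}\kappa,
\qquad \log d^h_{\rm P1}\sim3(\kappa h)^{1/3}.
\]
(b) Let $m$ be a fixed odd integer, and let $k\to\infty$ with $d/k^m\to\infty$
and $d/k^{m+1}\to0$. Under the $k$-monotone distribution $\cP(\lambda^k)$,
procedure {\bf P1} rejects $H^k$ with probability tending to one.
\end{prop}

The exponent $4$ fitted in~\cite{GH} is thus a local slope. Part (b) does not
contradict the level theorem of~\cite{GH}, in which $k$ is fixed. It shows what
can go wrong when $k$ grows: the sample itself truncates the difference at the
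largest observed value, and an odd truncation is biased downwards.

\subsection{Binomial and negative binomial distributions}

The same benchmark can be defined in the other two classical families. Fix an
integer $\tau\geq1$ or a real number $r>1$, and consider
\[
p_j\propto\binom\tau jx^j\qquad\text{or}\qquad p_j\propto\frac{(r)_j}{j!}\,x^j,
\]
where $(r)_j=r(r+1)\cdots(r+j-1)$. Let $p^h$ be the member of the family with
the smallest $x$ such that $\nabla^hp_0=0$.

\begin{theo}
\label{families.th}
For large $h$, the distribution $p^h$ exists and has degree $h$. In the
binomial family, $d^*(h+1,p^h)\asymp h^{\tau+2}$, with constants depending on
$\tau$. In the negative binomial family,
$\log d^*(h+1,p^h)\sim(\log h)^2/\log\log h$.
\end{theo}

In the binomial family, each additional point of the support costs a factor $h$.

\section{Estimating the degree of monotonicity}
\label{degree.st}

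We call a statistic $\overline k$ an \emph{honest bound} if
$\P_q(\overline k\geq k)\geq1-\alpha$ for every $k$ and every $k$-monotone
distribution $q$. This is the finite-sample form of the first property proved
in~\cite{GH} for the estimator of the degree. By Chebyshev's inequality, one
honest bound is
\begin{multline*}
\widehat k=\sup\Big\{k:\text{ some $k$-monotone distribution $q$ satisfies}\\
|f_j-q_j|\leq(j+2)\sqrt{q_j/(\alpha d)}\text{ for all }j\Big\}.
\end{multline*}
No maximal degree has to be chosen in advance.

Let $Y$ be a count variable with finite moments, and let $b_j=\E\binom Yj$.
Suppose that each of the $Y$ individuals is recorded independently with
probability $t$. We denote by $p^t$ the distribution of the recorded count, and
let $t\to0$. The Poisson benchmark corresponds to $Y\sim\cP(1)$ and
$t=\lambda^h$.

Let $\cK_m$ be the cone of polynomials of degree at most $m$ that are
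non-negative on $\N$. For a polynomial $P(x)=\sum_jc_j\binom xj$, define
\[
\Lambda_s(P)=\sum_jc_j\frac{s^jb_j}{j!},\qquad
\kappa_m=\sup\{s\geq0:\Lambda_s(P)\geq0\text{ for all }P\in\cK_m\}.
\]
The sequence $\kappa_m\in[0,\infty]$ is non-increasing. We call its limit
$\kappa_\infty$.

\begin{theo}
\label{degree.th}
Let $m\geq1$, let the observations have distribution $p^t$, and let $t\to0$.
\begin{enumerate}
\item[(a)] If $dt^m\to\infty$ and $s>\kappa_m$, then $\P(\widehat k<s/t)\to1$.
\item[(b)] If $b_m>0$, $dt^{m+1}\to0$ and $0<s<\kappa_m$, then every honest
bound satisfies $\liminf\P(\overline k\geq s/t)\geq1-\alpha$.
\item[(c)] We have $\limsup t\,k(p^t)\leq\kappa_\infty$. If $Y$ is unbounded
and $\kappa_\infty<\infty$, then $\kappa_m>\kappa_\infty$ for every $m$.
\end{enumerate}
\end{theo}

When $b_m>0$, the best honest bound for $t^{-m}\ll d\ll t^{-m-1}$ is thus
$\kappa_m/t$ to first order. The estimator $\widehat k$ attains it without
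knowing $Y$ or $t$. Let us say that a bound is consistent if
$\P(\overline k\leq(1+\eta)k(p^t))\to1$ for every $\eta>0$.

\begin{cor}
\label{dichotomy.co}
Suppose that $\E e^{\theta Y}<\infty$ for some $\theta>0$, and that the
distribution of $Y$ is not completely monotone. A consistent honest bound
exists for some sample size polynomial in $1/t$ if and only if $Y$ is bounded.
If $Y\leq\tau$, then $\widehat k$ is consistent as soon as
$dt^{\tau+1}\to\infty$.
\end{cor}

\begin{cor}
\label{steps.co}
Let $Y\sim\cP(1)$ and let $m\geq2$ be even. Then $\kappa_m=\kappa_{m+1}$, and
this number is the first zero of $\sum_{i\leq m}(-s)^i/(i!)^2$.
\end{cor}

For example, $\kappa_2=2$ and $\kappa_4=1.4467\ldots$. For Poisson data of
degree $h$, the best honest bound is therefore about $1.38h$ throughout the
range $h^2\ll d\ll h^4$, and about $1.0007h$ throughout the range
$h^4\ll d\ll h^6$.

\section{Number of classes in a population}
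\label{classes.st}

We use the model of~\cite{Durot,GH}. A population has $N$ classes, whose
abundances are independent with distribution $p$. For $j\geq1$ we observe the
number $S_j$ of classes with abundance $j$, and we set $D=\sum_{j\geq1}S_j$. A
$k$-monotone \emph{abundance distribution} is a $k$-monotone distribution with
$\nabla^kp_0=0$. For a given $k$ and an admissible $m$, let
\[
\widehat N^{k,m}=D-\sum_{i=1}^m(-1)^i\binom kiS_i,\qquad
W_m=\sum_{i=1}^m\binom ki^2S_i .
\]
When $m\geq k$, $\widehat N^{k,m}$ is the estimator $\widehat N^k$
of~\cite{GH}. Inverting procedure {\bf P3} leads to
\[
\underline N=\max_{m\text{ admissible}}
\Big\{\widehat N^{k,m}-3\sqrt{x_{0,m}W_m}-10x_{0,m}M_m\Big\}.
\]

\begin{theo}
\label{classes.th}
(a) For every $N\geq1$ and every $k$-monotone $p$, we have
$\P(\underline N\leq N)\geq1-\alpha$. If moreover $\nabla^kp_0=0$ and $m$ is
admissible, then with probability at least $1-\beta$,
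\[
1-\underline N/N\leq C\,r_{0,m}(p,N/\log m),
\]
where $C$ is a constant.

(b) Let $\widetilde N$ be any lower confidence bound with coverage at least
$1-\alpha$ for every number of classes and every $k$-monotone abundance
distribution. Let $p$ be such a distribution, satisfying~\eqref{A1}
and~\eqref{A2} with $\ell=0$. For every $\eta>0$ there exists $c=c(A,\eta)>0$
such that, if $k\geq1/c$,
\[
\P\Big(1-\widetilde N/N\geq c\min\{1,r_0(p,N)\}-1/N\Big)\geq1-\alpha-\eta .
\]
\end{theo}

Take for example $p=\cP(\lambda^k)$ and let $k,N\to\infty$. For fixed $m$, the
first term of $r_{0,m}(p,N)$ tends to $1/a_{m+1}$, while $V_{0,m}(p)$ and $M_m$
are of order $k^m$. Hence a lower confidence bound that is valid as in (b), and
exceeds $(1-o(1))N$ with probability tending to one, exists if and only if
$\log N/\log k\to\infty$. In that case $\underline N$ is such a bound.

\section{Conclusion}
\label{concl.st}

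For the benchmark of Giguelay and Huet, the cost of not knowing the
distribution is superpolynomial, and Theorem~\ref{poisson.th} gives it up to a
constant factor. Corollary~\ref{dichotomy.co} shows that, for thinned counts
with an exponential moment, polynomial sample sizes determine the degree only
when the support is finite. Truncating the differences at an even order keeps
the statistics of~\cite{GH} simple and gives a level that is uniform in $k$.

Theorem~\ref{lower.th} concerns rare counts with one active constraint. It does
not cover heavy tails, nor splines with few knots, and we do not claim that
{\bf P3} is optimal for them. The numerical constants in {\bf P3} have not been
optimized.

\section{Proofs}
\label{proofs.st}

\subsection{Preliminary results}

If a sequence $p$ tends to zero, then
$\nabla^{n-1}p_j=\sum_{i\geq j}\nabla^np_i$ for $n\geq1$. Consequently, if
$\nabla^kp_j\geq0$ for all $j\geq j_0$,
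\begin{equation}
0\leq\nabla^kp_j\leq\nabla^{k-1}p_j\leq\cdots\leq p_j\qquad(j\geq j_0).
\label{nested.eq}
\end{equation}

\begin{lem}
\label{bonf.le}
Let $\ell,m\geq0$, and let $p$ be a sequence tending to zero with
$\nabla^kp_j\geq0$ for all $j>\ell+m$. Then
\[
0\leq(-1)^m\big(\nabla^{k,m}p_\ell-\nabla^kp_\ell\big)\leq\binom k{m+1}p_{\ell+m+1}.
\]
\end{lem}

\paragraph{Proof} We may assume $m<k$. The polynomials
$E_k(x)=\sum_{i\leq m}\binom ki(-x)^i-(1-x)^k$ satisfy $E_m=0$ and
$E_k=(1-x)E_{k-1}+(-1)^m\binom{k-1}mx^{m+1}$. Solving this recursion and
substituting the shift operator for $x$, we get
\[
(-1)^m\big(\nabla^{k,m}p_\ell-\nabla^kp_\ell\big)
=\sum_{n=0}^{k-m-1}\binom{k-1-n}m\nabla^np_{\ell+m+1}.
\]
The coefficients add up to $\binom k{m+1}$, and~\eqref{nested.eq} applies.
\hfill$\square$

\medskip
For $0<\rho<1$ and $i\geq-1$, let
$R_i=(-1)^{i+1}\sum_{n>i}\binom kn(-\rho)^n$. We have $R_{-1}=(1-\rho)^k$, and
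Lemma~\ref{bonf.le} applied to the sequence $\rho^j$ shows that $R_i\geq0$.
Hence, for $i\geq0$,
\begin{equation}
R_{i-1}+R_i=\binom ki\rho^i,\qquad0\leq R_i\leq\binom ki\rho^i .
\label{R.eq}
\end{equation}

For non-negative sequences, let $\cH(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. If
$p$ is a distribution, normalizing $q$ multiplies $\cH(p,q)$ by at most $4$.
For two distributions, the total variation distance between $p^{\otimes d}$ and
$q^{\otimes d}$ is at most $\sqrt{d\cH(p,q)}$. Conversely, if
$\cH(p,q)\geq\Delta$ for all $q$ in a convex set of distributions, there is a
test between $p$ and that set whose error probabilities are at most
$e^{-d\Delta/2}$, see Le Cam~\cite[Section 16.4]{LeCam}. Therefore
\begin{equation}
1/d^*(k,p)\asymp\inf\{\cH(p,q):q\text{ is a $k$-monotone distribution}\}.
\label{lecam.eq}
\end{equation}

\subsection{Proof of Theorem~\ref{upper.th}}

Fix $(\ell,m)$. Let $g(\ell+i)=(-1)^i\binom ki$ for $0\leq i\leq m$, and $g=0$
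elsewhere. Then $|g|\leq M_m$, and the empirical means of $g$ and $g^2$ are
$\nabla^{k,m}f_\ell$ and $V_{\ell,m}(f)$.

We use the inequality of Maurer and Pontil~\cite[Theorem 4]{MP}. For $d\geq2$
i.i.d.\ variables $Z_i$ in an interval of length $L$, with unbiased sample
variance $\widehat\sigma^2$, it states that with probability at least
$1-2e^{-x}$,
\[
\E Z_1-\overline Z\leq\sqrt{2x\widehat\sigma^2/d}+\frac{7Lx}{3(d-1)}.
\]
For $Z_i=g(X_i)$ we have $L=2M_m$ and $\widehat\sigma^2\leq2V_{\ell,m}(f)$.
Under $H^k$, $\E Z_1\geq0$ by Lemma~\ref{bonf.le}. Hence~\eqref{P3.eq} has
probability at most $2e^{-x}$. At most $n/2$ pairs satisfy $\ell+m=n$, so the
level of {\bf P3} is at most $\alpha\sum_{n\geq2}n^{-2}<\alpha$.

For the power, write $V=V_{\ell,m}(p)$. By Lemma~\ref{bonf.le} and the
inequalities of Chebyshev and Markov, with probability at least $1-\beta$,
\[
\nabla^{k,m}f_\ell\leq\nabla^kp_\ell+\binom k{m+1}p_{\ell+m+1}+\sqrt{\frac{2V}{\beta d}},
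\qquad V_{\ell,m}(f)\leq\frac{2V}\beta .
\]
Condition~\eqref{power.eq} forces $\nabla^{k,m}p_\ell<0$, hence $V>0$. Since
$x\geq1$ and $\sqrt2+\sqrt8<5$, it implies~\eqref{P3.eq} on this event.

\subsection{Proof of Theorem~\ref{lower.th}}

The following lemma will also be used for the number of classes.

\begin{lem}
\label{perturb.le}
For all $A\geq1$ and $\eta>0$ there exists $c>0$ with the following property.
Let $p$ satisfy~\eqref{A1}, \eqref{A2} and $\nabla^kp_\ell\leq0$, and let
$0<\eps\leq c\min\{p_\ell,r_\ell(p,d)\}$. Then there is a summable sequence
$\delta$ such that $p+\delta\geq0$, $\delta_\ell\geq0$,
$\sum_j\delta_j\leq\eps/2$ and
\[
\nabla^k\delta_\ell=\eps,\qquad\nabla^k(p+\delta)_j\geq0\ \ (j\neq\ell),\qquad
d\,\cH(p,p+\delta)\leq\eta .
\]
\end{lem}

Apply the lemma with $\eps=-\nabla^kp_\ell$ and with $\eta^2/4$ in place of
$\eta$. Normalizing $p+\delta$ gives a $k$-monotone distribution $q$ such that
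$p^{\otimes d}$ and $q^{\otimes d}$ are within $\eta$ in total variation. This
proves the theorem.

\paragraph{Proof of the lemma} Put $u_i=\binom kip_{\ell+i}$, $B=Ae^A$ and
$K=3e^AB$, and take $c\leq1/(2K)$. By~\eqref{A1},
\begin{equation}
\binom k{n-j}p_n\leq\frac{A^{n-j}}{(n-j)!}\,p_j\leq e^Ap_j\qquad(j\leq n).
\label{key.eq}
\end{equation}
Lemma~\ref{bonf.le} with $m=0$ gives $u_1\geq p_\ell\geq2K\eps$. Let $m\geq2$
be the smallest even integer such that $u_{m+1}<K\eps$. It is admissible, and
$u_{m-1}\geq K\eps$. For $i<m$ we have
$\binom k{m-1}\leq\binom ki\binom k{m-1-i}$, so~\eqref{key.eq} gives
$u_i\geq e^{-A}u_{m-1}\geq B\eps$. We now construct two perturbations.

\paragraph{Changing the first cells} Let $m'=m$ if $u_m\geq B\eps$, and
$m'=m-1$ otherwise. Let $V'=\sum_{i\leq m'}\binom kiu_i$, and put
\[
\delta_{\ell+i}=(-1)^i\eps u_i/V'\qquad(0\leq i\leq m'),
\]
with $\delta=0$ elsewhere. Then $\nabla^k\delta_\ell=\eps$. The weights
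$w_i=\binom kiu_i/V'$ add up to one, and
$|\delta_{\ell+i}|=w_i(\eps/u_i)p_{\ell+i}\leq w_ip_{\ell+i}/B$. Thus
$p+\delta\geq0$, and~\eqref{key.eq} gives $|\nabla^k\delta_j|\leq p_j/A$ for
every $j$. By~\eqref{A2}, the constraints with $j\neq\ell$ are preserved.

The total mass of $\delta$ is $\eps\nabla^{k,m'}p_\ell/V'$. By
Lemma~\ref{bonf.le}, it is non-positive if $m'=m-1$. If $m'=m$, it is at most
$\eps u_{m+1}/p_\ell\leq\eps/2$. Finally,
\[
\cH(p,p+\delta)\leq\sum_{i\leq m'}\delta_{\ell+i}^2/p_{\ell+i}=\eps^2/V'.
\]
If $m>k/4$, then $M_m\leq4M_{m-1}\leq4V'/\eps$, so this bound is also at most
$4\eps/M_m$.

\paragraph{Adding a geometric tail} Suppose that $m\leq k/4$, so that
$M_m=\binom km\geq28$. Let $n=\ell+m$ and $\rho=2m/k\leq1/2$. Put
$\delta_j=\gamma\rho^{j-n+1}$ for $j\geq n$ and $\delta_j=0$ for $j<n$, where
$\gamma>0$. Then $\nabla^k\delta_j\geq0$ for $j\geq n$, and
\[
\nabla^k\delta_{n-1-i}=(-1)^{i+1}\gamma\rho^{-i}R_i\qquad(0\leq i<n).
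\]
By~\eqref{R.eq},
\[
R_{m-1}\geq\binom k{m-1}\rho^{m-1}-\binom k{m-2}\rho^{m-2}
\geq\frac13\binom k{m-1}\rho^{m-1}.
\]
Since $m$ is even, we can choose $\gamma$ so that $\nabla^k\delta_\ell=\eps$,
and then $\gamma\leq3\eps/\binom k{m-1}\leq p_{n-1}/B$. For $j<n$,
\eqref{R.eq} and~\eqref{key.eq} give
$|\nabla^k\delta_j|\leq\gamma\binom k{n-1-j}\leq p_j/A$, so the other
constraints are again preserved. Moreover,
\[
\cH(p,p+\delta)\leq\sum_j\delta_j\leq2\gamma\rho\leq12\eps/M_m\leq\eps/2 .
\]

\paragraph{Conclusion} In all cases, one of these perturbations is such that
$\Delta=\cH(p,p+\delta)$ satisfies both $\Delta V'\leq\eps^2$ and
$\Delta M_m\leq12\eps$. Also $V_{\ell,m}(p)\leq V'+B\eps M_m$. If
$d\Delta>\eta$, we would get
\[
r_\ell(p,d)\leq r_{\ell,m}(p,d)\leq\eps\Big(K+\sqrt{(1+12B)/\eta}+12/\eta\Big),
\]
which contradicts the assumption when $c$ is small enough. \hfill$\square$

\subsection{Proof of Proposition~\ref{bernoulli.pr}}
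\label{bernoulli.st}

Let $F(z)=\sum_i\binom hip_i(-z)^i$. Since $p$ is $h$-monotone,
\[
F(z)=\sum_{i=0}^h\binom hi(1-z)^{h-i}z^i\,\nabla^ip_0>0\qquad(0\leq z<1).
\]
From now on we use only that $F>0$ on $[0,1)$.

The generating function of $p$ is $p_0e^{\lambda z}\prod_i(1+x_iz)$, with
$\lambda,x_i\geq0$. By Mal\'o's theorem~\cite{Malo}, the coefficientwise
product of two polynomials with only negative zeros has only real zeros.
Approximating $e^{\lambda z}$ by $(1+\lambda z/n)^n$, we find that
$F(z)=p_0\prod_{i\leq h}(1-\theta_iz)$ with real $\theta_i$. As $F>0$ on
$(-\infty,1)$, we have $0\leq\theta_i\leq1$.

Let $x=p_1/p_0=\lambda+\sum x_i$, $y=\sum x_i^2$ and $w=\sum x_i^3$. Then
$p_2/p_0=(x^2-y)/2$ and $p_3/p_0=(x^3-3xy+2w)/6$, and Newton's identities give
\begin{align*}
\sum\theta_i^2&=\frac h2\big\{(h+1)x^2+(h-1)y\big\},\\
\sum\theta_i^3&=\frac h6\big\{(h+1)(2h+1)x^3+3(h^2-1)xy+(h-1)(h-2)w\big\}.
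\end{align*}
Hence $\frac{2h+1}3x\sum\theta_i^2\leq\sum\theta_i^3\leq\sum\theta_i^2$, and
$x\leq3/(2h+1)$.

Differentiating the generating function shows that $(j+1)p_{j+1}\leq xp_j$.
With $k=h+1$, this gives~\eqref{A1}, and also $kp_{j+1}\leq\frac9{10}p_j$ for
$j\geq1$. For such $j$, $\nabla^kp_j$ is an alternating sum with non-increasing
terms, so $\nabla^kp_j\geq p_j-kp_{j+1}\geq p_j/10$.

\subsection{Proof of Theorem~\ref{poisson.th}}

For $p=\cP(\lambda)$ we have $F(z)=e^{-\lambda}L_h(\lambda z)$. By
Section~\ref{bernoulli.st} and~\eqref{nested.eq}, $p$ is $h$-monotone if and
only if $L_h$ has no zero in $(0,\lambda)$. Thus $\lambda^h$ is the smallest
zero of $L_h$. The inequalities
\begin{equation}
\Big(1-\frac{i^2}{2h}\Big)\frac{h^i}{i!}\leq\binom hi\leq\frac{h^i}{i!}
\label{binom.eq}
\end{equation}
show that $L_h(s/h)=J_0(2\sqrt s)+O(1/h)$, uniformly on compact subsets of
$\mathbb C$. Since $\kappa$ is a simple zero, $h\lambda^h=\kappa+O(1/h)$.

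Let now $p=\cP(\lambda^h)$, $k=h+1$, $u_i=\binom kip_i$ and
$\eps=-\nabla^kp_0$. Then $\eps=\nabla^hp_1\in[p_1/10,p_1]$, so
$\eps\asymp1/h$. In both ranges of the theorem,
$m\sim\log h/(2\log\log h)$, because $\log a_m\sim2m\log m$. Uniformly in
$i\leq m+2$, we therefore have
\[
\binom ki\asymp\frac{h^i}{i!},\qquad u_i\asymp\frac1{a_i},\qquad
M_m=\binom km,\qquad V:=V_{0,m}(p)\asymp\binom kmu_m .
\]
The last estimate holds because the terms of $V$ increase at least
geometrically.

\paragraph{Range (a)} Let $c$ be the constant of Theorem~\ref{lower.th} for
$A=10$ and $\eta=(1-\alpha-\beta)/2$. If $C_0$ is large enough, then
$u_{m+1}\leq\eps/2$ and $u_i\geq\eps/c$ for $1\leq i<m$. Let
$n=V/\eps^2+M_m/\eps$. Theorem~\ref{upper.th} gives $d_h=O(n)$.

Conversely, let $d$ be at most a small constant times $n$. For admissible
$m'<m$, the first term of $r_{0,m'}(p,d)$ is at least $\eps/c$. For $m'\geq m$,
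the sum of the last two terms is at least $\eps/c$. Theorem~\ref{lower.th}
gives $d_h>d$. Hence $d_h\asymp n$, which is the announced formula.

\paragraph{Range (b)} Put $u=u_{m+1}$, $T=\nabla^{k,m}p_0$ and
\[
\Gamma=\binom kmp_{m+1}^2,\quad y_0=(\Gamma V)^{1/3},\quad y=\max(T,y_0),\quad
\rho=\binom km\frac{p_{m+1}}y=\frac{m+1}{k-m}\,\frac uy .
\]
In this range $u\asymp\eps\asymp1/h$, $u_m\asymp m^2/h$ and
$hy_0\asymp(m^2/h)^{2/3}$. Lemma~\ref{bonf.le} gives $-\eps\leq T\leq u-\eps$.
Consequently, for a constant $c_1>0$ and large $h$,
\[
y\leq(1-c_1)u,\qquad m/k\leq\rho=o(1),\qquad p_{m+2}=o(\rho p_{m+1}).
\]
Note that $\rho p_{m+1}=\Gamma/y$. We claim that the infimum
in~\eqref{lecam.eq} is of order
\begin{equation}
T_-^2/V+\Gamma/y .
\label{claim.eq}
\end{equation}
As $V\asymp m^2h^{m-1}/m!$ and $\Gamma\asymp m^2\,m!/h^{m+4}$, this will prove
(b).

To bound the infimum from above, define
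\[
q_j=p_j\ \ (j<m),\qquad q_m=p_m+(y-T)\Big/\binom km,\qquad
q_j=p_{m+1}\rho^{j-m-1}\ \ (j>m).
\]
Clearly $\nabla^kq_j\geq0$ for $j>m$. Since $q_m/p_m=1+O(m^{-2})$, we have
$kq_{i+1}\leq q_i$ for $1\leq i\leq m$. For $1\leq j\leq m$,
Lemma~\ref{bonf.le} places $\nabla^kq_j$ between $\nabla^{k,m-j}q_j$ and
$\nabla^{k,m-j+1}q_j$. Both are alternating sums with non-increasing terms, so
$\nabla^kq_j\geq0$. Finally, by~\eqref{R.eq},
\[
\nabla^kq_0=y-p_{m+1}\rho^{-m-1}R_m\geq y-\binom kmp_{m+1}/\rho=0 .
\]
Thus $q$ is a $k$-monotone sequence, and
\[
\cH(p,q)\leq\frac{(q_m-p_m)^2}{p_m}+\sum_{j\geq m+2}(p_j+q_j)
=O\Big(\frac{(y-T)^2}V+\frac\Gamma y\Big).
\]
If $y\neq T$, then $y=y_0$ and $(y-T)^2/V\leq2T_-^2/V+2\Gamma/y$. Normalizing
$q$ gives the upper bound.

To bound the infimum from below, let $q$ be any $k$-monotone distribution, and
put $\Delta=\cH(p,q)$ and $T'=\nabla^{k,m}q_0\geq0$. The
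quantity~\eqref{claim.eq} is $O(p_m)$, so we may assume that $\Delta\leq p_m$.
Then $|q_i-p_i|\leq3\sqrt{p_i}\,|\sqrt{q_i}-\sqrt{p_i}|$ for $i\leq m$, and the
Cauchy--Schwarz inequality gives
\begin{equation}
|T'-T|\leq3\sqrt{V\Delta}.
\label{TT.eq}
\end{equation}
In particular $\Delta\geq T_-^2/(9V)$.

For the second term of~\eqref{claim.eq} we need more than $T'\geq0$. The
numbers $\omega_i=\binom ki\nabla^{k-i}q_i$, $0\leq i\leq k$, are non-negative.
By the binomial formula, $v_j:=\binom kjq_j=\sum_i\binom ij\omega_i$. Since $m$
is even,
\[
T'=\omega_0+\sum_{i\geq1}\binom{i-1}m\omega_i
\geq\sum_{i\geq1}\frac{m+1}i\binom i{m+1}\omega_i .
\]
The Cauchy--Schwarz inequality then yields
\begin{equation}
v_{m+1}^2\leq T'\sum_i\frac i{m+1}\binom i{m+1}\omega_i
=T'\Big(v_{m+1}+\frac{m+2}{m+1}v_{m+2}\Big).
\label{DS.eq}
\end{equation}
Suppose that $\Delta\leq\zeta\Gamma/y=\zeta\rho p_{m+1}$ for a constant
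$\zeta>0$. For large $h$, we then have $q_{m+1}=(1+o(1))p_{m+1}$ and
$q_{m+2}\leq2p_{m+2}+2\Delta\leq3\zeta\rho q_{m+1}$. By~\eqref{DS.eq},
\[
T'\geq\frac{(1-o(1))u}{1+3\zeta u/y}\geq\frac{(1-o(1))y}{1-c_1+3\zeta}.
\]
But $V\Gamma/y\leq y^2$, so~\eqref{TT.eq} gives $T'\leq(1+3\sqrt\zeta)y$. This
is a contradiction if $\zeta$ is small in terms of $c_1$. The claim follows.

In both ranges $\log d_h=m\log h-\log m!+O(\log h)$, which
proves~\eqref{logd.eq}.

\subsection{Proof of Proposition~\ref{P1.pr}}

(a) With $k=h+1$, the identity $xL_k'(x)=k\{L_k(x)-L_h(x)\}$ gives
$L_k(\lambda^h)=\lambda^hL_k'(\lambda^h)/k$. We also have
$L_k(\lambda^h)=(\lambda^h-\lambda^k)L_k'(\xi)$ for some $\xi$ between
$\lambda^k$ and $\lambda^h$. The convergence of $L_k(s/k)$ implies that
$L_k'(\xi)/L_k'(\lambda^h)\to1$. Thus $\lambda^h-\lambda^{h+1}\sim\kappa/h^2$,
and the result for $d^h_{\rm P}$ follows.

Let $W=\sum_i\binom ki^2p_i$ and $v=(k^2\lambda^h)^{1/3}\sim(\kappa h)^{1/3}$.
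We have $W\leq\sum_i(v^i/i!)^3\leq e^{3v}$. By~\eqref{binom.eq} and Stirling's
formula, the term $i=\lfloor v\rfloor$ is $e^{(3+o(1))v}$. Hence
$\log W\sim3v$.

Since $(\lambda^{h+1}/\lambda^h)^k\asymp1$, both $\V(G_0)$ and $\V(G'_0)$ are
of order $W$. As $\sum_{j\geq1}p_{i+j}=O(p_i/h)$ uniformly in $i$, the
variances of all the other $G_j$ and $G'_j$ add up to $O(W/h)$. It follows that
$-q_\alpha\asymp\sqrt W$. Because $\nabla^kp_j\geq0$ for $j\geq1$, the
probability defining $d^h_{\rm P1}$ equals
$\P(G_0\leq q_\alpha+\sqrt d\,\eps)+o(1)$, uniformly in $d$. Therefore
$d^h_{\rm P1}\asymp h^2W$.

(b) Under $\cP(\lambda^k)$, the largest observation equals $m$ with probability
tending to one, and $f_i/p_i\to1$ in probability for $i\leq m$. Hence
$\nabla^kf_0$ converges in probability to $\sum_{i\leq m}(-\kappa)^i/(i!)^2$.
This is an odd partial sum of an alternating series with sum zero, whose terms
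decrease from $i=1$ on, so it is negative. The estimated variances add up to at
most $\sum_{i,j}\binom ki^2f_{i+j}=O_P(k^m)$. The critical value of {\bf P1} is
therefore $O_P(k^{m/2})=o_P(\sqrt d)$, and the test rejects with probability
tending to one.

\subsection{Proof of Theorem~\ref{families.th}}

We keep the notation $k=h+1$, $u_i=\binom kip_i$ and $\eps=-\nabla^kp_0$, now
with $p=p^h$.

\paragraph{Binomial family} The polynomial $F$ of Section~\ref{bernoulli.st}
has only positive zeros, so $p^h$ exists and corresponds to
$\max_i\theta_i=1$. That section gives~\eqref{A1} and~\eqref{A2}, and also
$1\leq\sum\theta_i=hp_1/p_0\leq3/2$. Thus $p$ has degree $h$,
$\eps=\nabla^hp_1\asymp1/h$, and $u_i\asymp1$ for $i\leq\tau$. If $m<\tau$,
then $r_{0,m}(p,d)$ is bounded away from zero. If $m\geq\tau$, then $u_{m+1}=0$
and $V_{0,m}(p)\asymp h^\tau$. For the smallest admissible $m\geq\tau$ we also
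have $M_m\leq k^{\tau+1}$. Theorems~\ref{upper.th} and~\ref{lower.th} give
$d^*(k,p)\asymp h^{\tau+2}$.

\paragraph{Negative binomial family} Let
$\phi_\ell(s)={}_1F_1(r+\ell;\ell+1;-s)$. Since
$(r+\ell)_i/(\ell+1)_i\leq r^i$, \eqref{binom.eq} gives
\[
\frac{\nabla^np_\ell}{p_\ell}=\sum_i\binom ni(-x)^i\frac{(r+\ell)_i}{(\ell+1)_i}
=\phi_\ell(nx)+O(1/n),
\]
uniformly in $\ell$ when $nx$ is bounded. The function
$\phi_0(s)=e^{-s}{}_1F_1(1-r;1;s)$ has a first positive zero $s_0$ because
$r>1$, see~\cite[Section 13.9(i)]{DLMF}. Kummer's equation can be written as
\[
s^{\ell+1}e^s\phi_{\ell+1}(s)=(\ell+1)\int_0^sv^\ell e^v\phi_\ell(v)\,dv .
\]
By induction, $\phi_\ell>0$ on $[0,s_0]$ for all $\ell\geq1$. In particular
$\phi_0'(s_0)=-r\phi_1(s_0)<0$. So $p^h$ exists for large $h$, and its
parameter satisfies $hx\to s_0$. The functions $\phi_\ell$ are equicontinuous
on compact sets and converge to $e^{-s}$, so $\inf_{\ell\geq1}\phi_\ell$ is
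bounded away from zero near $s_0$. This proves~\eqref{A1} and~\eqref{A2} with
$\ell=0$ and $A=A(r)$. As before, $p$ has degree $h$ and $\eps\asymp1/h$.

For $1\leq i\leq\log h$ we have $u_i=e^{O(i)}/i!$, and $\sum_iu_i=O(1)$. Fix
$0<\zeta<1$, and take even integers $m_\pm=(1\pm\zeta)\log h/\log\log h+O(1)$.
Since $u_{m_++1}=o(\eps)$, Theorem~\ref{upper.th} gives
$d^*(k,p)=O(k^{m_++2})$. On the other hand, $u_{m+1}/\eps\to\infty$ uniformly
in $m\leq m_-$, while $M_m\geq\binom k{m_-}$ for $m>m_-$.
Theorem~\ref{lower.th} gives $d^*(k,p)\geq\binom k{m_-}$ for large $h$. It
remains to take logarithms and let $\zeta\to0$.

\subsection{Proof of Theorem~\ref{degree.th}}

By~\cite{LL}, the $k$-monotone distributions are the mixtures
\begin{equation}
q=\sum_{\ell\geq0}\pi_\ell Q^k_\ell,\qquad
Q^k_\ell(j)=\binom{k-1+\ell-j}{k-1}\Big/\binom{k+\ell}k\quad(0\leq j\leq\ell),
\label{mixture.eq}
\end{equation}
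where $\pi$ is a distribution on $\N$. Vandermonde's convolution gives
\begin{equation}
\sum_x\binom xjQ^k_\ell(x)=\binom\ell j\Big/\binom{k+j}j .
\label{moments.eq}
\end{equation}
The $j$-th binomial moment of $p^t$ is $t^jb_j$, and $p^t_j/t^j\to b_j$ by
dominated convergence. Newton's interpolation formula shows that, for every
polynomial $P=\sum_jc_j\binom xj$,
\begin{equation}
\begin{gathered}
\Lambda_s(P)=\sum_{\ell=0}^m\pi^m_\ell(s)P(\ell)+\sum_{j>m}c_j\frac{s^jb_j}{j!},\\
\text{where}\quad
\pi^m_\ell(s)=\frac{s^\ell}{\ell!}\sum_{i=0}^{m-\ell}\frac{(-s)^i}{i!}\,b_{\ell+i}.
\end{gathered}
\label{interp.eq}
\end{equation}

For $0<\theta<1$, let $P_\theta(x)=\sum_jc_j\theta^j\binom xj$. This is the
mean of $P$ under the binomial distribution with parameters $x$ and $\theta$.
The map $P\mapsto P_\theta$ preserves $\cK_m$, and
$\Lambda_{\theta s}(P)=\Lambda_s(P_\theta)$. Hence $\Lambda_s\geq0$ on $\cK_m$
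exactly when $s\leq\kappa_m$.

\begin{lem}
\label{strict.le}
Let $P\in\cK_m$ be non-zero, and let $i$ be the smallest element of $\N$ with
$P(i)>0$. If $b_i>0$ and $0<s<\kappa_m$, then $\Lambda_s(P)>0$.
\end{lem}

\paragraph{Proof} Write $s=\theta s'$ with $\theta<1$ and $s'<\kappa_m$. The
polynomial $P_\theta$ is positive at every integer $x\geq i$, and its degree is
at least $i$. Therefore $P_\theta-\gamma\binom xi\in\cK_m$ for some $\gamma>0$,
and $\Lambda_s(P)=\Lambda_{s'}(P_\theta)\geq\gamma(s')^ib_i/i!>0$.
\hfill$\square$

\medskip
In the rest of the proof, $k=\lceil s/t\rceil$.

\paragraph{Part (a)} Let $s>\kappa_m$. We first show that there exists
$\zeta>0$ such that, for $t<\zeta$, no $k$-monotone distribution satisfies
\begin{equation}
\max_{j\leq m}|q_j/t^j-b_j|\leq\zeta .
\label{close.eq}
\end{equation}
Otherwise, there would be a sequence of mixtures~\eqref{mixture.eq} with
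$k\to\infty$ and $k^jq_j\to s^jb_j$ for $j\leq m$. We may assume that their
weights converge pointwise to some $\pi^\infty\geq0$. For fixed $\ell$,
$k^jQ^k_\ell(j)\to j!\binom\ell j$. For $j<m\leq R<\ell$,
\[
k^jQ^k_\ell(j)=\frac{k+\ell-1-j}{k(\ell-j)}\,k^{j+1}Q^k_\ell(j+1)
\leq\Big(\frac1{R-j}+\frac1k\Big)k^{j+1}Q^k_\ell(j+1).
\]
The indices $\ell>R$ thus contribute $O(1/R+1/k)$ to $k^jq_j$. Hence
$\sum_\ell\pi^\infty_\ell\binom\ell j=s^jb_j/j!$ for $j<m$. For $j=m$, the left
side is at most the right side by Fatou's lemma. Every $P\in\cK_m$ has
$c_m\geq0$, so $\Lambda_s(P)\geq\sum_\ell\pi^\infty_\ell P(\ell)\geq0$. This
contradicts $s>\kappa_m$.

Every $q$ allowed in the definition of $\widehat k$ satisfies
$|\sqrt{q_j}-\sqrt{f_j}|\leq(j+2)/\sqrt{\alpha d}$. Moreover
$\sqrt{f_j}-(p^t_j)^{1/2}=O_P(d^{-1/2})$. If $dt^m\to\infty$, then all these
$q$ satisfy~\eqref{close.eq} with probability tending to one. On that event
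$\widehat k<s/t$.

\paragraph{Part (b)} By Lemma~\ref{strict.le}, $\Lambda_s$ is positive on
$\cK_m\setminus\{0\}$. By the supporting hyperplane theorem, the vector
$(s^jb_j/j!)_{j\leq m}$ is then interior to the convex cone generated by the
vectors $\big(\binom\ell j\big)_{j\leq m}$, $\ell\in\N$. It is already interior
to the cone generated by those with $\ell\leq R$, for some $R$. Since
$\binom{k+j}jt^j\to s^j/j!$, for small $t$ there is a distribution $\pi$ on
$\{0,\ldots,R\}$ such that
\[
\sum_\ell\pi_\ell\binom\ell j=\binom{k+j}jt^jb_j\qquad(0\leq j\leq m).
\]
By~\eqref{moments.eq}, the $k$-monotone distribution $q=\sum\pi_\ell Q^k_\ell$
has the same moments as $p^t$ up to order $m$. Both have binomial moment
$O(t^{m+1})$ at order $m+1$.

A function $g:\N\to[0,1]$ differs from its interpolation polynomial at
$0,\ldots,m$ by at most $C_m\binom x{m+1}$ on $\N$, where $C_m$ depends only on
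$m$. The total variation distance between $p^t$ and $q$ is therefore
$O(t^{m+1})$, and the distance between their $d$-fold products tends to zero.
As $\P_q(\overline k\geq k)\geq1-\alpha$, the result follows.

\paragraph{Part (c)} The distribution $p^t$ satisfies~\eqref{close.eq} for
small $t$. Hence $\limsup t\,k(p^t)\leq\kappa_m$ for every $m$.

Now let $Y$ be unbounded, so that all the $b_j$ are positive. For small $s>0$
the weights $\pi^m_\ell(s)$ are positive, and so $\kappa_m>0$. This settles the
case $\kappa_\infty=0$. Otherwise, $\Lambda=\Lambda_{\kappa_\infty}$ is
non-negative on every $\cK_n$. Suppose that $\Lambda(P)=0$ for some non-zero
$P\in\cK_m$. The Cauchy--Schwarz inequality for the form
$(U,U')\mapsto\Lambda(PUU')$ gives $\Lambda(PU)=0$ for all polynomials $U$. If
$n$ exceeds the real zeros of $P$, then $P(x)\binom xn\geq\gamma\binom xn$ on
$\N$ for some $\gamma>0$. Applying $\Lambda$ gives $b_n=0$, a contradiction.
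Thus $\Lambda>0$ on $\cK_m\setminus\{0\}$. The unit sphere of $\cK_m$ is
compact, so this persists for $s$ near $\kappa_\infty$. Hence
$\kappa_m>\kappa_\infty$.

\subsection{Proof of Corollaries~\ref{dichotomy.co} and~\ref{steps.co}}

\paragraph{Corollary~\ref{dichotomy.co}} Suppose that $\kappa_\infty=\infty$.
Then $\Lambda_s$ is non-negative at $U(x/s)^2$ and at $(x/s)U(x/s)^2$, for
every polynomial $U$ and every $s>0$. As $s\to\infty$, we have
$\Lambda_s((x/s)^j)\to b_j$. By Stieltjes' theorem, $b_j=\E Z^j$ for some
variable $Z\geq0$. These are the binomial moments of a mixture of geometric
distributions with mean $Z$. Since $Y$ is determined by its moments, its
distribution would be completely monotone. Therefore $\kappa_\infty<\infty$.

If $Y$ is unbounded and $d$ is polynomial in $1/t$, choose $m$ with
$dt^{m+1}\to0$, and $s$ with $\kappa_\infty<s<\kappa_m$. Parts (b) and (c) of
Theorem~\ref{degree.th} exclude consistency.

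If $Y$ is bounded, we may take $\tau$ to be the maximum of its support. Then
\eqref{interp.eq} holds with $m=\tau$ and no remainder. Taking $s$ small shows
that $\kappa_{\tau+1}>0$. Let $0<s<\kappa_{\tau+1}$ and $\ell\leq\tau$, and let
$i$ be the even one of $\tau-\ell$ and $\tau-\ell+1$. The polynomial
$\binom x\ell\prod_{j=1}^i(x-\ell-j)$ belongs to $\cK_{\tau+1}$. On
$\{0,\ldots,\tau\}$ it is non-zero only at $\ell$. Lemma~\ref{strict.le} thus
gives $\pi^\tau_\ell(s)>0$. For $k=\lceil s/t\rceil$, we have
$t^{-\ell}\nabla^kp^t_\ell\to\ell!\,s^{-\ell}\pi^\tau_\ell(s)$, so $p^t$ is
$k$-monotone for small $t$. Together with part (c), this gives
$t\,k(p^t)\to\kappa_{\tau+1}=\kappa_\infty\in(0,\infty)$. Part (a) with
$m=\tau+1$ shows that $\widehat k$ is consistent.

\paragraph{Corollary~\ref{steps.co}} Here $b_j=1/j!$, and $\pi^m_0$ is the
partial sum in the statement. For $0<s<2$ and $1\leq\ell\leq m$, the sum
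defining $\pi^m_\ell(s)$ is alternating with decreasing terms, so it is
positive. Also $(\pi^m_0)'=-\pi^m_1/s<0$ on $(0,2)$. We have $\pi^2_0(2)=0$,
and $\pi^m_0(2)<0$ for $m\geq4$. The first zero $z_m$ of $\pi^m_0$ therefore
lies in $(0,2]$. For $s\leq z_m$, \eqref{interp.eq} shows that
$\Lambda_s\geq0$ on $\cK_{m+1}$, so $\kappa_{m+1}\geq z_m$.

For $m\geq4$, the polynomial $P=\prod_{j=1}^m(x-j)/m!$ belongs to $\cK_m$, and
$\Lambda_s(P)=\pi^m_0(s)$ is negative just after $z_m$. For $m=2$, we have
$\Lambda_s((x-s)^2)=s-s^2/2<0$ when $s>2=z_2$. In both cases
$\kappa_m\leq z_m$.

\subsection{Proof of Theorem~\ref{classes.th}}

(a) If $N=1$, then $\underline N\leq1$. For $N\geq2$, let $f$ be the empirical
distribution of all $N$ abundances, including the $S_0=N-D$ zeros. Then
$N-\widehat N^{k,m}=N\nabla^{k,m}f_0$ and $NV_{0,m}(f)=S_0+W_m$. By
Theorem~\ref{upper.th}, with probability at least $1-\alpha$, every admissible
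$m$ satisfies
\[
N\geq\widehat N^{k,m}-2\sqrt{x_{0,m}(S_0+W_m)}-10x_{0,m}M_m .
\]
If $\widehat N^{k,m}>N$, then $S_0<\widehat N^{k,m}-D\leq W_m$. Hence
$\underline N\leq N$ on this event.

If $\nabla^kp_0=0$, Lemma~\ref{bonf.le} bounds the mean of
$1-\widehat N^{k,m}/N$ by $\binom k{m+1}p_{m+1}$. Its variance is at most
$V_{0,m}(p)/N$, and $\E W_m\leq NV_{0,m}(p)$. The inequalities of Chebyshev and
Markov give the second statement.

(b) By~\eqref{A1}, $1-p_0\leq A/k$, which we may assume to be at most $1/2$.
Apply Lemma~\ref{perturb.le} with $\ell=0$, $d=N$, $\eta^2/4$ in place of
$\eta$, and $\eps=c'\min\{p_0,r_0(p,N)\}$ for a small $c'=c'(A,\eta)$. Let
$N'=\lceil N(1-\eps/2)\rceil$, and let $e_0$ be the unit mass at zero. The
sequence $\delta-\eps e_0$ has mass at most $-\eps/2$. There is therefore a
$\theta\in[0,1]$ such that
\[
q=\frac N{N'}\big\{p+\theta(\delta-\eps e_0)\big\}
\]
has mass one. We have $\nabla^kq_0=0$ and $\nabla^kq_j\geq0$ for $j\geq1$.
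By~\eqref{nested.eq}, $q$ is a $k$-monotone abundance distribution. Moreover
$1-q_0\leq A/k+\eps$.

A binomial distribution with success probability $v$ is within $v$, in total
variation, of the Poisson distribution with the same mean~\cite{BH}. We apply
this to $D$. Under $(N,p)$, the law of $(S_j)_{j\geq1}$ is within $1-p_0$ of
that of independent Poisson variables with means $Np_j$. Under $(N',q)$, it is
within $1-q_0$ of that of independent Poisson variables with means
$N(p_j+\theta\delta_j)$. These two Poisson laws are at distance at most
$\{N\cH(p,p+\delta)\}^{1/2}\leq\eta/2$.

The two laws of the data are therefore within $2A/k+\eps+\eta/2$ of each other.
This is at most $\eta$ when $c'$ is small and $k$ is large. As
$\P_{N',q}(\widetilde N\leq N')\geq1-\alpha$, we obtain
$\P_{N,p}(\widetilde N\leq N')\geq1-\alpha-\eta$. The result follows, since
$1-N'/N\geq\eps/2-1/N$.

\end{document}
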